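# FORWARD VARIABLE SELECTION WITHOUT SMOOTHNESS IN ULTRA-HIGH DIMENSIONAL GENERALIZED VARYING COEFFICIENT MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Honda and Lin (2020) proved screening consistency of forward selection in generalized varying coefficient models with smooth coefficient functions. We construct forward procedures that need only measurable coefficient functions. With probability tending to one, they select no irrelevant covariate, and they select every covariate whose squared signal exceeds a threshold. The covariate distribution is unknown, satisfies an overlap condition, and is $\gamma$-Hölder in the index variable. For $\gamma>1/4$ and any number of relevant covariates, the threshold has order $(\log p/n)^{2\gamma/(4\gamma+1)}$. It has order $(\log p/n)^{1/2}$ if $\gamma>1/2$ and few covariates are relevant, or if the covariates are independent of the index variable. Both orders are minimax optimal. For $\gamma=1$ both are below the signal strength that Honda and Lin require under smoothness. The results cover all infinitely divisible response families, and for logistic regression we locate the boundary beyond which selection without smoothness is impossible.

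*Key words and phrases:* balancing weights, forward procedure, minimax rate, overdispersion, selection consistency, stopping rule.

## 1. Introduction

Let $(Y_i,\boldsymbol X_i,Z_i)$, $i=1,\dots,n$, be independent copies of $(Y,\boldsymbol X,Z)$, where $\boldsymbol X=(X_1,\dots,X_p)^T$, $X_1\equiv1$ and $Z\in[0,1]$. In the generalized varying coefficient model, $Y$ has conditional density

$$f(y|\boldsymbol x,z)=\exp\{y\boldsymbol x^T\boldsymbol g^*(z)-b(\boldsymbol x^T\boldsymbol g^*(z))+c(y)\}\tag{1.1}$$

in a known nondegenerate exponential family. Write $\|g\|^2=\mathrm E\{g^2(Z)\}$ and $p_n=p\vee n$. The aim is to find $\mathcal M=\{j\ge2:\|g_j^*\|>0\}$ when $p$ is much larger than $n$.

Honda and Lin (2020), HL hereafter, add covariates one at a time by maximizing a spline likelihood. Their Theorems 1–3 show that the resulting set contains $\mathcal M$. They assume a sparse eigenvalue condition and smooth coefficient functions, both in the true model and in all small misspecified models. The signal $\rho_{LB}$ left in an incomplete model must satisfy

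$$\rho_{LB}^2\gtrsim \frac{K_n\sqrt{\log p_n}}{n^{2/5}}\qquad\text{and}\qquad K_n\gtrsim\frac{\Delta}{\rho_{LB}^2}.\tag{1.2}$$

Here $K_n$ bounds the model size and $\Delta$ is the total gain in expected log-likelihood.

We remove the smoothness of $\boldsymbol g^*$ altogether, lower the signal requirement, and exclude false selections. Our procedures satisfy

$$\{j\ge 2:\|g_j^*\|^2>Cr_n\}\subset\widehat{\mathcal M}\subset\mathcal M\tag{1.3}$$

with probability tending to one, at the following minimax optimal rates. The exponent $\gamma$ measures the Hölder continuity of the unknown law of $\boldsymbol X$ given $Z=z$.

| Covariate distribution | Number of relevant covariates | $r_n$ |
|---|---|---|
| independent of $Z$ | arbitrary | $(\log p_n/n)^{1/2}$ |
| $1/2<\gamma\le1$ | small, see (3.1) | $(\log p_n/n)^{1/2}$ |
| $1/4<\gamma\le1$ | arbitrary | $(\log p_n/n)^{2\gamma/(4\gamma+1)}$ |

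Besides this continuity, we use two conditions that HL do not: overlap of the covariates and a convexity property of the response family. We prove that none of the three can be deleted.

Other selection methods for varying coefficient models also rely on smoothing; see Fan, Ma and Dai (2014), Li, Ke and Zhang (2015) and Cheng, Honda and Zhang (2016). The group greedy algorithm of Qian et al. (2019) needs squared signals of order $(L+\log p)/n$ for groups of size $L$. For functions of smoothness $\alpha$ this corresponds to $n^{-2\alpha/(2\alpha+1)}$. In the additive white noise model, Butucea and Stepanova (2017) reach the testing rate $n^{-4\alpha/(4\alpha+1)}$ up to logarithms. These rates are better than ours for smooth functions, but both degenerate as $\alpha\to0$. The rate $n^{-1/2}$ beats the first for $\alpha<1/2$ and the second for $\alpha<1/4$.

Our starting point is that an oscillating coefficient acts like a random one and causes overdispersion. This is the principle behind tests for neglected heterogeneity (Chesher (1984)). The closest selection results are the following two. Hermann and Holzmann (2023) treat linear models with random coefficients independent of the regressors, with $p=o(\sqrt n)$, and they identify the need for three support points. Xu, Chen and Lafferty (2016) screen variables in convex regression; their finite sample theorem takes relevant and irrelevant covariates to be independent.

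Several of our tools are borrowed. Balancing weights appear in Javanmard and Montanari (2014) and Hirshberg and Wager (2021). Our local projections extend the differencing of Yatchew (1997), and our multiresolution correction is related to the undersmoothed cross-fitting of Newey and Robins (2018). The lower bounds use priors of the kinds in Ingster and Suslina (2003), Robins et al. (2009) and Cai and Guo (2017).

Section 2 gives the procedures and theorems, and Section 3 gives examples. Section 4 contains the technical assumptions and the proofs of the theorems. Section 5 concludes, and the lemmas are proved in the supplementary material.

Throughout, $C$ denotes a positive constant that depends only on the fixed quantities in the assumptions. We write $a_n\sim b_n$ if $a_n/b_n$ is bounded away from zero and infinity. Index sets $S$ and their complements $S^c$ are taken in $\{2,\dots,p\}$. The $k$th unit vector is $\boldsymbol e_k$.

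## 2. Forward selection procedure

We treat two procedures together, a projection procedure (PR) and a multiresolution procedure (MR).

### 2.1 Notation

The natural parameter will lie in $\Theta=[\theta_0-R,\theta_0+R]$. Fix a transformation $\phi$ of the response and write

$$\psi(u)=\mathrm E_{\theta_0+u}\{\phi(Y)\}=\sum_{k\ge0}a_ku^k,\qquad C_\psi=\sum_{k\ge0}(1+k)|a_k|R^k .$$

Let $d\ge2$ be the least integer with $\sum_{k>d}|a_k|R^k\le n^{-1/2}$. Assumption T below gives $d=O(\log n)$.

Functions of $\boldsymbol x$ are regarded as functions of $(x_2,\dots,x_p)\in[-1,1]^{p-1}$. For a polynomial $G=\sum_F\alpha_FF$, written as a sum over monomials $F$, put $\|G\|_*=\sum_F(1+\deg F)|\alpha_F|$.

A *contrast* is a finite signed measure $\omega$ on $[-1,1]$ such that $\int f\,d\omega=\int f''d\kappa$ for some probability measure $\kappa$ and all $f\in C^2$. One example is the three-point contrast $\delta_{-1}-2\delta_0+\delta_1$. Another has density $k''$, where $k$ is a smooth probability density supported in $(-1,1)$. Fix contrasts $\omega_2,\dots,\omega_p$ and define

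$$D_jF(\boldsymbol x)=\int F(x_2,\dots,x_{j-1},s,x_{j+1},\dots,x_p)\,\omega_j(ds).$$

Each procedure specifies a block size $m$, a number $t\ge\log p_n$, and a power of two $L$. Let $C_{Z1}$ be a lower bound for the density of $Z$. Unless stated otherwise, $N$ is the largest power of two with

$$C_{Z1}n/N\ge16(m\vee t).\tag{2.1}$$

The dyadic intervals of length $1/N$ are called *cells*, and those of length $1/L$ are called *strata*.

Put $q=\lfloor C_{Z1}n/(4Nm)\rfloor$. In each cell, split the first $qm$ observations, in order of their indices, into $q$ *blocks* of size $m$. The next $qm$ observations are *auxiliary*. If some cell has fewer than $2qm$ observations, return the empty set. There are $B=Nq\sim n/m$ blocks. For a block $I$ we write $\langle u,v\rangle_I=m^{-1}\sum_{i\in I}u_iv_i$, and we identify a function $F$ with the vector $(F(\boldsymbol X_i))_{i\in I}$.

### 2.2 Forward selection procedures

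Given the current set $S$, each procedure specifies orthogonal projections $Q_I$ on $\mathbb R^I$, a set $\mathcal F_S$ of monomials, and working responses $\widetilde Y_i$. For $j\in S^c$, define the imbalance of weights $v$ by

$$e_I(v,F)=\langle Q_Iv,F\rangle_I-\frac1m\sum_{i\in I}(Q_I)_{ii}D_jF(\boldsymbol X_i).\tag{2.2}$$

In each stratum $J$, let $\widehat v$ be the minimizer of least Euclidean norm of the convex problem

$$\min_{\max_i|v_i|\le\Gamma}\ \max_{F\in\mathcal F_S}\ \frac1{1+\deg F}\Big|\frac LB\sum_{I\text{ in }J}e_I(v,F)\Big|,\tag{2.3}$$

where $\Gamma$ is the constant in Assumption X. The score of covariate $j$ is

$$T_j(S)=B^{-1}\sum_I\langle Q_I\widehat v,\widetilde Y\rangle_I .$$

Start from $S=\emptyset$.

**(1)** Find $j\in S^c$ maximizing $T_j(S)$.

**(2)** If $T_j(S)>\xi_nr_n$, add $j$ to $S$ and return to (1). Otherwise stop and put $\widehat{\mathcal M}=S$.

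Here $\xi_n$ is a large constant or tends slowly to infinity. The threshold does not involve the current model size.

**Procedure PR.** This uses a known bound $K_n\ge|\mathcal M|\vee1$, and it also stops when $|S|=K_n$. Take

$$m=2\binom{K_n+d}{d},\qquad t=K_n+\log p_n,\qquad L\sim(n/t)^{1/(2\gamma+1)},\qquad\widetilde Y_i=\phi(Y_i).$$

Let $Q_I$ project onto the orthogonal complement of the polynomials of degree at most $d$ in $\boldsymbol x_S$. Then $\operatorname{tr}Q_I\ge m/2$. Choose $d_0\ge2$ such that

$$\Big|\psi(a+u)-\sum_{r\le d_0}\frac{\psi^{(r)}(a)u^r}{r!}\Big|\le\frac{u^2}{32\Gamma K_n^2}\qquad\text{whenever }|a|+|u|\le R.\tag{2.4}$$

The left side is at most $u^2\sum_{k>d_0}k^2|a_k|R^{k-2}$, so $d_0=O(\log(2K_n))$ suffices. Let $\mathcal F_S$ consist of the monomials of total degree at most $d$ and of degree at most $d_0$ in $\boldsymbol x_{S^c}$. Put

$$r_n=\sqrt{\frac tn}+\Big(\frac{m\vee t}{n}\Big)^{\gamma}+K_n^2m\Big(\frac tn\Big)^{2\gamma/(2\gamma+1)}.\tag{2.5}$$

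**Procedure MR.** This requires $\gamma>1/4$ and no bound on $|\mathcal M|$. Take

$$m=1,\qquad t=\log p_n,\qquad L\sim(n/t)^{1/(4\gamma+1)},\qquad r_n=(t/n)^{2\gamma/(4\gamma+1)}.$$

Let $Q_I=1$, and let $\mathcal F_S$ consist of all monomials of degree at most $d$.

Let $\mathcal J$ be the set of dyadic intervals with $1/N\le|J|<1/L$. For $J\in\mathcal J$, let $J'$ be the other half of the parent of $J$. Let $\widehat F_J$ be a least squares fit of $\phi(Y_i)$ on the auxiliary observations in $J$, over polynomials of degree at most $d$ with $\|G\|_*\le C_\psi$. Put

$$\widetilde Y_i=\phi(Y_i)-\frac12\sum_{J\in\mathcal J:\,Z_i\in J}(\widehat F_J-\widehat F_{J'})(\boldsymbol X_i).$$

These scores do not depend on $S$, so they are computed only once.

If $\boldsymbol X$ is known to be independent of $Z$, we run MR with $N=L=1$ and $r_n=\sqrt{\log p_n/n}$. We call this version MR$_0$.

### 2.3 Critical assumptions and main theorems

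Three assumptions replace smoothness. Two boundedness assumptions, CF and Z, are stated in Section 4.1.

**Assumption T:** The series for $\psi$ has radius of convergence larger than $R$, and $\psi''\ge1$ on $[-R,R]$. For some $C_\phi>0$, $\sup_{\theta\in\Theta}\mathrm E_\theta\exp(|\phi(Y)|/C_\phi)\le2$.

Section 3.1 shows that such a $\phi$ exists for every infinitely divisible family.

**Assumption X:** For all $j\ge2$, $|X_j|\le1$ and, almost surely, $|\omega_j|(\cdot)\le\Gamma\,\mathrm P(X_j\in\cdot\mid\boldsymbol X_{-j},Z)$.

This holds if, given the other variables, $X_j$ takes each of $-1,0,1$ with probability bounded below. It also holds if $X_j$ has a conditional density bounded below on a known interval.

**Assumption D:** For some $H\ge0$ and $0<\gamma\le1$, and all $z,z'$,

$$\mathrm P(\boldsymbol X\in\cdot\mid Z=z)\le e^{H|z-z'|^\gamma}\,\mathrm P(\boldsymbol X\in\cdot\mid Z=z').$$

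Independence is the case $H=0$. The assumption holds if the log density of $Z$ given $\boldsymbol X=\boldsymbol x$ is $\gamma$-Hölder uniformly in $\boldsymbol x$.

Let $\rho_j^2$ be the average over all cells $J$ of $\mathrm E\{g_j^{*2}(Z)\mid Z\in J\}$. If $C_{Z2}$ bounds the density of $Z$, then $\rho_j^2\ge\|g_j^*\|^2/C_{Z2}$. Put $\rho_S=\max_{j\in S^c}\rho_j$. Theorem 1 relates the scores to these signals.

**Theorem 1.** *Suppose Assumptions T, X, D, CF and Z hold. Use PR, MR or, when $H=0$, MR$_0$, and suppose $r_n\to0$. There is a constant $C_0$ such that for large $n$, with probability at least $1-C/n$, the following hold for all $S\subset\mathcal M$:*

$$T_j(S)\le\tfrac18\rho_S^2+C_0r_n\quad(j\in\mathcal M^c),\qquad T_j(S)\ge\tfrac12\rho_j^2-\tfrac18\rho_S^2-C_0r_n\quad(j\in\mathcal M\setminus S).$$

Theorem 2 is our main result.

**Theorem 2.** *Under the conditions of Theorem 1, let $\xi_n\ge2C_0$. For large $n$, with probability at least $1-C/n$,*

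$$\{j\ge2:\|g_j^*\|^2>4C_{Z2}\xi_nr_n\}\subset\widehat{\mathcal M}\subset\mathcal M .$$

*In particular, if $\min_{j\in\mathcal M}\|g_j^*\|^2>4C_{Z2}\xi_nr_n$, the procedure stops after exactly $|\mathcal M|$ additions and $\widehat{\mathcal M}=\mathcal M$.*

For the converse, say that a rule *screens at level $\rho^2$* if its output has at most $\sqrt p$ elements and contains every $j\ge2$ with $\|g_j^*\|^2\ge\rho^2$. When $|\mathcal M|\le\sqrt p$, (1.3) implies screening at every level above $Cr_n$.

**Theorem 3.** *Let $p\ge n^2$ and $\log p=o(n)$. Fix the response family, $\theta_0$, $R>0$, $H>0$ and $\gamma$. Consider models with uniform $Z$ that satisfy Assumptions CF, D and X, with the three-point contrast and $\Gamma=12$. There is $c_0>0$ such that for large $n$, in each case below, every rule fails to screen at level $\rho^2$ with probability at least $1/2$ in some model of the stated kind.*

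*(i) $\rho^2=c_0\sqrt{\log p/n}$, with $|\mathcal M|=1$ and $\boldsymbol X$ independent of $Z$. If $\log p\le n^{1-4\alpha}$, the coefficient functions can be taken in a fixed $\alpha$-Hölder ball.*

*(ii) $\rho^2=c_0(\log p/n)^{2\gamma/(4\gamma+1)}$, with $|\mathcal M|\le n$.*

*(iii) $\rho^2=c_0(\sqrt{\log p}/n)^{2\gamma/(2\gamma+1)}$, with $|\mathcal M|=1$, provided $0\le\gamma<1/2$ and $\log p\le n^{1-2\gamma}$.*

*(iv) $\rho^2=c_0$, with $|\mathcal M|=1$ and $\boldsymbol X$ independent of $Z$, for the logistic family with $|\theta_0|<R$. The same holds for every family if Assumption X is dropped and the covariates are independent signs.*

Parts (i) and (ii) show that the rates in the table of Section 1 are optimal, including the power of $\log p$. Part (iii) shows that $\sqrt{\log p/n}$ is unattainable when $\gamma<1/2$ and $\log p=o(n^{1-2\gamma})$. Part (iv), and part (iii) with $\gamma=0$, show that deleting any one of Assumptions T, X and D makes screening impossible even for signals of constant size.

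## 3. Examples

### 3.1 Response families

*Normal.* With unit variance take $\phi(y)=\{(y-\theta_0)^2-1\}/2$. Then $\psi(u)=u^2/2$ and $d=d_0=2$, so all the convex programs have polynomial size.

*Infinitely divisible families.* Suppose every member of the family is infinitely divisible. This includes the Poisson, negative binomial, gamma and inverse Gaussian families. Take $\phi(y)=C1\{|y|>y_0\}$. With $\theta=\theta_0+u$,

$$\psi''(u)=C\,\mathrm E_\theta\big[1\{|Y|>y_0\}\{(Y-b'(\theta))^2-b''(\theta)\}\big].$$

The support is unbounded, so $\psi''\ge1$ for large $y_0$ and $C$. Moreover, $\psi$ is a ratio of two Laplace transforms, both analytic in a vertical strip over a neighbourhood of $\Theta$. The denominator has no zeros, because an infinitely divisible characteristic function has none. Hence Assumption T holds.

In general, (2.3) involves at most $np^{d_0}$ monomials for PR and $p^d$ for MR, which is quasi-polynomial. For the Poisson family with bounded $K_n$ one can take $d_0=2$. Indeed, finitely supported $\phi$ give all functions $e^{-\lambda}P(\lambda)$, where $P$ is a polynomial and $\lambda=e^{\theta_0+u}$. These approximate $u^2$ in $C^3[-R,R]$, which yields (2.4).

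*Logistic.* If $\theta_0<-R$, take $\phi(y)=Cy$. The logistic function is strictly convex on $\Theta$ and has its poles on the imaginary axis, so Assumption T holds. If $\theta_0>R$, take $\phi(y)=-Cy$. By Theorem 3(iv), no procedure works when $|\theta_0|<R$.

### 3.2 Rates

In the setting of HL, every relevant covariate has $\|g_j^*\|^2\gtrsim\rho_{LB}^2$. To see this, delete $j$ from the true model. The expected log-likelihood falls by at most $C\|g_j^*\|^2$, and by their Lemma 1 it falls by at least a multiple of $\rho_{LB}^2$. So (1.2) can be compared directly with Theorem 2.

For $\gamma=1$, MR needs $(\log p_n/n)^{2/5}$. This is below the first bound in (1.2) by the factor $K_n(\log p_n)^{1/10}$. If $\Delta\sim1$, the two bounds in (1.2) together require $\rho_{LB}^2\gtrsim(\log p_n)^{1/4}n^{-1/5}$, so the exponent of $n$ is doubled.

By (2.5), PR attains $r_n\sim\sqrt{\log p_n/n}$ when $\gamma\ge1/2$ and

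$$K_n=O(\log p_n),\qquad K_n^2m=O\big((n/\log p_n)^{(2\gamma-1)/(4\gamma+2)}\big).\tag{3.1}$$

For normal responses $m\sim K_n^2$, so bounded $K_n$ is allowed even at the boundary $\gamma=1/2$. For every family satisfying Assumption T, $K_n=o(\log n)$ gives $m=n^{o(1)}$. Then (3.1) holds if $\gamma>1/2$ and $\log p\le n^{1-\epsilon}$ for some $\epsilon>0$.

MR$_0$ never uses $Z$. Since every random vector is distributed as a function of a uniform variable, it also covers generalized linear models with unobserved random coefficients independent of $\boldsymbol X$. Their distribution is arbitrary subject to the bound in Assumption CF.

## 4. Assumptions and proofs

### 4.1 Technical assumptions

Up to scaling and centering, the following are among the boundedness conditions of HL. We impose the first on the true model only.

**Assumption CF:** $\boldsymbol g^*$ is measurable, and $\boldsymbol h(z)=\boldsymbol g^*(z)-\theta_0\boldsymbol e_1$ satisfies $\|\boldsymbol h(z)\|_1\le R$ for all $z$. The interval $\Theta$ is interior to the natural parameter space.

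**Assumption Z:** $Z$ has a density between the positive constants $C_{Z1}$ and $C_{Z2}$.

### 4.2 Technical lemmas

Since $r_n\to0$, we have $L\le N$ and $mt\le n$ for large $n$. By (2.1) and Chernoff's bound, every cell has at least $2qm$ observations with probability at least $1-1/n$. In Lemmas 1–5 and the proof of Theorem 1 we condition on cell memberships with this property. The observations remain independent.

For a dyadic interval $J$ with $|J|\ge1/N$, let $\Pi_J$ be the average, over the cells in $J$, of the law of $Z$ given the cell. Define

$$F_J(\boldsymbol x)=\int\psi(\boldsymbol x^T\boldsymbol h(z))\,\Pi_J(dz).$$

On $F$, $\Pi$ and the functions in Lemma 3, a block used as a subscript stands for its cell. Differentiating twice in $x_j$ and using $\psi''\ge1$ gives

$$D_jF_J\ge\int g_j^{*2}d\Pi_J,\qquad D_jF_J=0\ \text{ for }j\notin\mathcal M.\tag{4.1}$$

Thus oscillation of $g_j^*$ causes no cancellation. Assumption X gives $|\omega_j|([-1,1])\le\Gamma$, so all feasible weights satisfy

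$$|e_I(v,F)|\le2\Gamma\sup|F|.\tag{4.2}$$

Below, "with high probability" means with probability at least $1-C/n$, simultaneously for all $S\subset\mathcal M$ and $j\in S^c$. There are at most $e^t$ distinct scores: $2^{K_n}p$ for PR and $p$ for MR.

The first two lemmas control the noise and the imbalance.

**Lemma 1.** *With high probability,*
$$\Big|B^{-1}\sum_I\langle Q_I\widehat v,\phi(Y)-F_I\rangle_I\Big|\le C(\sqrt{t/n}+HN^{-\gamma}).$$

**Lemma 2.** *With high probability, for all strata $J$ and all $G\in\operatorname{span}\mathcal F_S$,*
$$\Big|\frac LB\sum_{I\text{ in }J}e_I(\widehat v,G)\Big|\le C\sqrt{mLt/n}\,\|G\|_* .$$

Let $\widetilde F_J$ be $F_J$ with the series for $\psi$ truncated at degree $d$.

**Lemma 3.** *(i) $\|\widetilde F_J\|_*\le C_\psi$ and $|F_J-\widetilde F_J|\le n^{-1/2}$.*

*(ii) For PR, $F_J=A_J+G_J+E_J$, where $A_J$ is a polynomial in $\boldsymbol x_S$ of degree at most $d$, $G_J\in\operatorname{span}\mathcal F_S$, and*
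$$\|G_J\|_*\le C\int\|\boldsymbol h_{S^c}\|_1d\Pi_J,\qquad|E_J|\le n^{-1/2}+\frac1{32\Gamma K_n^2}\int\|\boldsymbol h_{S^c}\|_1^2d\Pi_J .$$

The weights are balanced only over strata, whereas $F_I$ may change arbitrarily from cell to cell. The next lemma handles this. Fix $S$, $j$ and a dyadic length $\ell\in[1/N,1/L]$. Call two blocks *neighbours* if they lie in the same dyadic interval of length $\ell$; each block is its own neighbour. For neighbours $I,I'$ let

$$w(I,I')=w_I\big((\boldsymbol X_i,\widehat v_i)_{i\in I'}\big),$$

where the functions $w_I$ are nonrandom. Let $\overline w(I)$ be the average of $w(I,I')$ over the neighbours $I'$ of $I$.

**Lemma 4.** *Let $\sigma_I$ be either (a) nonrandom numbers with $|w(I,I')|\le\sigma_I$ for all data, or (b) the numbers $\sigma_{I'}=\max_I|w(I,I')|$. With probability at least $1-2e^{-3t}$,*
$$\Big|\frac1B\sum_I\{w(I,I)-\overline w(I)\}\Big|\le C\sqrt m\,\big(\sqrt{t/n}+H\ell^\gamma\big)\Big(\frac1B\sum_I\sigma_I^2\Big)^{1/2}.$$

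**Lemma 5.** *For MR, with high probability, for all $J\in\mathcal J$,*
$$\int(\widehat F_J-\widetilde F_J)^2d\mathrm P_{\boldsymbol X}\le C\sqrt{t/(n|J|)} .$$

The last lemma serves the lower bounds. Suppose $Z$ is uniform and $X_k\in\{-1,0,1\}$, and put $U_k=2X_k^2-1$. A *latent model* has a variable $V\in\{-1,1\}$ with

$$\mathrm E(V\mid\boldsymbol X,Z)=\beta_1(Z)+\sum_{k\ge2}\beta_k(Z)U_k,\qquad\beta_k\ge0\ (k\ge2),\qquad\sum_k|\beta_k|\le1 .$$

Given $(V,\boldsymbol X,Z)$, the natural parameter of $Y$ is $\theta_0$ if $V=-1$, and is $\theta_0\pm R$ with equal probabilities if $V=1$.

**Lemma 6.** *Suppose $j\ge2$ and $R^2\int\beta_j\ge2\rho^2>0$. Then the law of $(Y_i,\boldsymbol X_i,Z_i)_{i\le n}$ in the latent model is a total variation limit of mixtures of sample laws from (1.1). The models in these mixtures have the same law of $(\boldsymbol X,Z)$, satisfy Assumption CF, and have $\|g_j^*\|^2\ge\rho^2$ and $\mathcal M\subset\{k:\beta_k\not\equiv0\}$.*

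### 4.3 Proofs of Theorems 1–3

**Proof of Theorem 1.** *Procedure PR.* By Lemma 1 and (2.2),

$$T_j(S)=\mu_j+\frac1B\sum_Ie_I(\widehat v,F_I)+O(r_n),\qquad\mu_j=\frac1{Bm}\sum_I\sum_{i\in I}(Q_I)_{ii}D_jF_I(\boldsymbol X_i).$$

By (4.1) and $\operatorname{tr}Q_I\ge m/2$, we have $\mu_j\ge\rho_j^2/2$, and $\mu_j=0$ for $j\notin\mathcal M$. It remains to bound the imbalance term by $\rho_S^2/8+Cr_n$ in absolute value.

We use Lemma 3(ii) and the Cauchy–Schwarz bound

$$\frac1B\sum_I\int\|\boldsymbol h_{S^c}\|_1^2d\Pi_I\le K_n^2\rho_S^2 .\tag{4.3}$$

First, $e_I(\widehat v,A_I)=0$, because $Q_IA_I=0$ and $D_jA_I=0$. Second, by (4.2) and (4.3), the terms $E_I$ contribute at most $\rho_S^2/16+2\Gamma n^{-1/2}$.

Third, apply Lemma 4(a) with $\ell=1/L$, $w(I,I')=e_{I'}(\widehat v,G_I)$ and $\sigma_I=2\Gamma\|G_I\|_*$. Lemma 2 gives $|\overline w(I)|\le C\sqrt{mLt/n}\|G_I\|_*$. With (4.3) and a union bound over the scores, we obtain

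$$\Big|\frac1B\sum_Ie_I(\widehat v,G_I)\Big|\le C\sqrt m\big(\sqrt{Lt/n}+L^{-\gamma}\big)K_n\rho_S\le\frac{\rho_S^2}{16}+CK_n^2m\Big(\frac tn\Big)^{2\gamma/(2\gamma+1)}$$

with high probability. This proves the claim for PR.

*Procedures MR and MR$_0$.* Here each block is a single observation $i$. Let $J_i$ be its stratum. For $J\in\mathcal J$ put

$$\Delta_J=\tfrac12\{(\widetilde F_J-\widehat F_J)-(\widetilde F_{J'}-\widehat F_{J'})\}=-\Delta_{J'} .$$

The function $\widetilde F$ of a dyadic interval is the average of those of its two halves. Telescoping from the cell up to the stratum therefore gives

$$\widetilde Y_i=\{\phi(Y_i)-\widetilde F_i(\boldsymbol X_i)\}+\widetilde F_{J_i}(\boldsymbol X_i)+\sum_{J\in\mathcal J:\,Z_i\in J}\Delta_J(\boldsymbol X_i).$$

By Lemmas 1, 2 and 3(i),

$$T_j(S)=\frac1B\sum_iD_jF_{J_i}(\boldsymbol X_i)+\sum_\ell W_\ell+O\big(\sqrt{Lt/n}+HN^{-\gamma}\big).\tag{4.4}$$

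Here $\ell$ runs over the dyadic lengths in $[1/N,1/L)$, and $W_\ell=B^{-1}\sum_i\widehat v_i\Delta_{J(i,\ell)}(\boldsymbol X_i)$, where $J(i,\ell)$ is the interval of length $\ell$ containing $Z_i$.

By (4.1), the first term of (4.4) is at least $\rho_j^2$ and vanishes for $j\notin\mathcal M$. The last term is $O(r_n)$; for MR this uses $\gamma\ge2\gamma/(4\gamma+1)$. For MR$_0$ there are no terms $W_\ell$, and we are done.

For MR, condition on the auxiliary observations. By Assumption D, the law of $\boldsymbol X$ in any cell is at most $e^H\mathrm P_{\boldsymbol X}$. Also $|\Delta_J|\le2C_\psi$. Thus Lemma 5 and Hoeffding's inequality give, with high probability,

$$\frac1B\sum_i\Delta_{J(i,\ell)}^2(\boldsymbol X_i)\le C\sqrt{t/(n\ell)}\qquad\text{for all }\ell .$$

Apply Lemma 4(b) at length $2\ell$ with $w(i,i')=\widehat v_{i'}\Delta_{J(i,\ell)}(\boldsymbol X_{i'})$. The intervals $J$ and $J'$ contain equally many blocks and $\Delta_{J'}=-\Delta_J$. Hence $\sum_i\overline w(i)=0$ and $\sigma_i\le\Gamma|\Delta_{J(i,\ell)}(\boldsymbol X_i)|$. A union bound over $j$ and $\ell$ gives

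$$|W_\ell|\le C\{t/(n\ell)\}^{1/4}\big(\sqrt{t/n}+\ell^\gamma\big).$$

Since $\gamma>1/4$, summing the two geometric series yields

$$\sum_\ell|W_\ell|\le C(tN/n)^{1/4}\sqrt{t/n}+C(t/n)^{1/4}L^{1/4-\gamma}\le Cr_n .\qquad\square$$

**Proof of Theorem 2.** Work on the event of Theorem 1, and suppose the current set satisfies $S\subset\mathcal M$.

If some $j\notin\mathcal M$ were added, then $T_j(S)>2C_0r_n$, and hence $\rho_S^2>8C_0r_n$. An index $j^*\in\mathcal M\setminus S$ with $\rho_{j^*}=\rho_S$ would then satisfy

$$T_{j^*}(S)\ge\tfrac38\rho_S^2-C_0r_n>\tfrac18\rho_S^2+C_0r_n\ge T_j(S).$$

This contradicts the choice of $j$. By induction, $S\subset\mathcal M$ throughout.

If the procedure stops at $S\ne\mathcal M$, it does so in step (2). Then $\frac38\rho_S^2\le(\xi_n+C_0)r_n\le\frac32\xi_nr_n$. Every unselected $j$ therefore has $\|g_j^*\|^2\le C_{Z2}\rho_S^2\le4C_{Z2}\xi_nr_n$. $\square$

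**Remark 1.** Assumption D can be dropped if $\boldsymbol g^*$ has bounded variation in the $\ell_1$ norm. This is weaker than the derivative bound that HL give as sufficient for their Assumption CF(2).

Take $N=L$, so that Lemmas 4 and 5 are not needed. In Lemma 1, the term $HN^{-\gamma}$ is replaced by the average oscillation of $\boldsymbol g^*$ over the cells, which is $O(1/L)$. Theorems 1 and 2 then hold for MR with $r_n=(t/n)^{1/3}$ and for PR with $r_n=K_n\sqrt{mt/n}$, taking $L\sim1/r_n$ in each case.

**Proof of Theorem 3.** Fix a rule and let $\mathcal E_j=\{j\in\widehat{\mathcal M},|\widehat{\mathcal M}|\le\sqrt p\}$. Any sample law $P_*$ has $\sum_jP_*(\mathcal E_j)\le\sqrt p$, so $P_*(\mathcal E_j)\le2/\sqrt p$ for some $j\ge2$. If $\mathrm{KL}(P_j,P_*)\le(\log p)/8$, the data processing inequality gives, for large $p$,

$$P_j(\mathcal E_j)\le\frac{\mathrm{KL}(P_j,P_*)+\log2}{\log(\sqrt p/2)}<\frac13 .$$

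It therefore suffices to find one $P_*$ and, for each $j$, such a $P_j$ that is a mixture of admissible models with $\|g_j^*\|^2\ge\rho^2$. By Lemma 6 we may use latent models, and we may compute divergences with $V$ observed. Recall that $\mathrm{KL}\le\log(1+\chi^2)$.

Under the *reference law*, $Z$ is uniform, $V$ is a fair sign, each $X_k$ equals $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, and all are independent. Divide $[0,1]$ into $M$ equal intervals, indexed by $l$. Put $u(z)=\operatorname{dist}(Mz,\mathbb Z)$ and $c_1=(H\wedge1)/2$.

We will use designs with density $1+\sigma u(z)s_l(\boldsymbol x)$ relative to the reference law on interval $l$, where $s_l$ is centered, $|s_l|\le1$ and $0\le\sigma\le c_1M^{-\gamma}$. These densities lie in $[\frac12,\frac32]$, which gives Assumption X with $\Gamma=12$. Between $z$ and $z'$ they change by at most $\sigma\min(1,M|z-z'|)\le c_1|z-z'|^\gamma$, which gives Assumption D.

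*(i)* Use the reference design, $M=n$ and $g_1^*=\theta_0$. Under $P_*$ all other coefficients vanish. Under $P_j$, let $g_j^*=a\epsilon_lu$ on interval $l$, with independent fair signs $\epsilon_l$. Then $\|g_j^*\|^2=a^2/12$.

For $|s|,|s'|\le a$, the likelihood ratios of $\theta_0+s$ and $\theta_0+s'$ with respect to $\theta_0$ have inner product

$$e^{b(\theta_0+s+s')-b(\theta_0+s)-b(\theta_0+s')+b(\theta_0)}=1+b''(\theta_0)ss'+\tfrac12b'''(\theta_0)ss'(s+s')+O(a^4).$$

The cubic term averages to zero because $\mathrm EX_j^3=0$. With an independent copy $\epsilon'$ of the signs,

$$1+\chi^2\le\mathrm E\exp\Big\{\frac{b''(\theta_0)a^2}{24}\sum_l\epsilon_l\epsilon_l'+Cna^4\Big\}\le e^{C'na^4}.$$

Take $a^4=\log p/(8C'n)$. The $\alpha$-Hölder constant of $g_j^*$ is at most $an^\alpha$, which is bounded if $\log p\le n^{1-4\alpha}$.

*(ii)* Let $P_*$ be the reference sample law, and let $k$ be odd. Independently for each interval, draw a uniform $k$-subset $A$ of $\{2,\dots,p\}\setminus\{j\}$. Put

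$$\Xi=k^{-1/2}\sum_{i\in A}U_i,\qquad\sigma=\frac{c_1}{\sqrt k},\qquad\delta=\frac{\sigma\mathrm E|\Xi|}{2\sqrt k}\sim\frac1k .$$

On that interval use the latent model whose density relative to the reference law is

$$\Lambda_A=(1-\sigma uU_j\operatorname{sgn}\Xi)\Big\{1+V\Big(\frac{\Xi}{2\sqrt k}+\delta uU_j\Big)\Big\}.$$

The first factor is the design density. The second gives $\beta_j=\delta u$ and $\beta_i=1/(2k)$ for $i\in A$.

Fix $(Z,U_j,V)$. Then $\Lambda_A$ is a symmetric function of the signs $(U_i)_{i\in A}$. Its mean is one, by the choice of $\delta$, and its variance is at most $C/k$. Expand it in products of these signs. If $|A\cap A'|=r$, at most a fraction $r/k$ of the products of each positive degree lie within $A\cap A'$. Hence $\mathrm E(\Lambda_A\Lambda_{A'}\mid Z)\le1+Cr/k^2$.

Any $s$ given indices lie in a random $A'$ with probability at most $\{k/(p-2)\}^s$. It follows that $\mathrm Ee^{xr}\le\exp\{k^2e^x/(p-2)\}$ for $x\ge0$. Therefore

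$$\log(1+\chi^2)\le\log\mathrm E\exp\Big\{\frac{Cn}{Mk^2}\sum_lr_l\Big\}\le\frac{Mk^2}{p-2}\exp\Big\{\frac{Cn}{Mk^2}\Big\}.$$

Take $M=\lceil(4Cn/\log p)^{1/(4\gamma+1)}\rceil$, and let $k$ be the least odd integer with $k\ge M^{2\gamma}$. The last bound is then $O(np^{-3/4})=o(1)$. Also $\sigma\le c_1M^{-\gamma}$, $|\mathcal M|\le Mk+1\le n$, and $\int\beta_j=\delta/4\sim(\log p/n)^{2\gamma/(4\gamma+1)}$.

*(iii)* Let $M\ge n$ and $\delta=c_1M^{-\gamma}/2$. Let $P_*$ and $P_j$ be mixtures, over independent fair signs $\epsilon_l$, of the latent models whose densities on interval $l$ are respectively

$$1+\epsilon_lV/2\qquad\text{and}\qquad(1-2\epsilon_l\delta uU_j)\{1+V(\epsilon_l/2+\delta uU_j)\}.$$

Both densities average to one over $\epsilon_l$, and their ratio lies between $e^{-C\delta}$ and $e^{C\delta}$.

Given the $Z_i$, different intervals are independent under both mixtures. An interval with $s$ observations contributes nothing to the divergence if $s\le1$. Otherwise it contributes at most $(e^{Cs\delta}-1)^2\le C\delta^2s^2e^{Cs}$. It has $s$ observations with probability at most $(n/M)^s/s!$. Hence, for some $C\ge1$,

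$$\mathrm{KL}(P_j,P_*)\le Cn^2M^{-1-2\gamma}.$$

Take $M=\lceil(8Cn^2/\log p)^{1/(2\gamma+1)}\rceil$, which is at least $n$. Then $\int\beta_j=\delta/4$ has the stated order.

*(iv)* For the logistic family use the reference design, $g_1^*=0$, and $g_j^*=(R-|\theta_0|)\epsilon_l$ on interval $l$. For sign covariates use $g_1^*=\theta_0$ and $g_j^*=R\epsilon_l$. Mix over the signs and let $M\to\infty$. The $Z_i$ lie in distinct intervals with probability at least $1-n^2/M$. On that event $Y_i$ is independent of $\boldsymbol X_i$, with a law that does not depend on $j$. So all the mixtures converge in total variation to a common law $P_*$. $\square$

## 5. Conclusions

Forward selection in model (1.1) can be exact without any smoothness of the coefficient functions. The optimal signal strength is then governed by the regularity of the covariate distribution and by the number of relevant covariates. We determined it for independent designs, for few relevant covariates with $\gamma>1/2$, and for arbitrarily many with $\gamma>1/4$.

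The results concern the new scores, not the likelihood scores of HL, and outside the normal family the computation is in general quasi-polynomial. The lower bound in Theorem 3(ii) uses many weak relevant covariates, so it leaves open whether a faster rate is possible when every relevant covariate is strong. The optimal rates for intermediate sparsity and for the remaining values of $\gamma$ are also open.

## Supplementary Material

### S1 Proofs of Lemmas 1–6

We first record a consequence of Assumption D. For a dyadic interval $J$, the law $\mathrm P(d\boldsymbol x|z)\Pi_J(dz)$ has a density between $e^{-H|J|^\gamma}$ and $e^{H|J|^\gamma}$ relative to the product of its marginals. So the regression function $\overline F_J$ of $\phi(Y)$ on $\boldsymbol X$ under this law satisfies

$$|\overline F_J-F_J|\le CH|J|^\gamma.\tag{S1.1}$$

**Proof of Lemma 1.** Let $w$ be the concatenation of the vectors $Q_I\widehat v$. Then $\sum_{i\in I}w_i^2\le m\Gamma^2$ for each block. By (S1.1), replacing $F_I$ with $\overline F_I$ changes the quantity in the lemma by at most $CHN^{-\gamma}$.

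Given the covariates and the cells, $w$ is fixed. The variables $\varepsilon_i=\phi(Y_i)-\overline F_I(\boldsymbol X_i)$ are independent, centered and uniformly subexponential. Bernstein's inequality gives, with probability at least $1-2e^{-2t}$,

$$\Big|\sum_iw_i\varepsilon_i\Big|\le C(\|w\|_2\sqrt t+\|w\|_\infty t)\le C(\sqrt{nt}+\sqrt m\,t).$$

Divide by $Bm\sim n$, use $mt\le n$, and take a union bound over the scores. $\square$

**Proof of Lemma 2.** Let $v_i^\circ$ be the density of $\omega_j$ relative to $\mathrm P(X_j\in\cdot\mid\boldsymbol X_{i,-j},Z_i)$, evaluated at $X_{ij}$. By Assumption X, $v^\circ$ is feasible in (2.3).

Condition on all $(\boldsymbol X_{i,-j},Z_i)$. Then $Q_I$ is fixed, since $j\notin S$, and the $X_{ij}$ are independent. Moreover $v_i^\circ$ has mean $\omega_j([-1,1])=0$, and $v_i^\circ F(\boldsymbol X_i)$ has mean $D_jF(\boldsymbol X_i)$. Hence $\mathrm Ee_I(v^\circ,F)=0$.

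The blocks are independent and (4.2) holds. For a monomial $F$ of degree $k$, Hoeffding's inequality therefore gives

$$\mathrm P\Big\{\Big|\frac LB\sum_{I\text{ in }J}e_I(v^\circ,F)\Big|>C(1+k)\sqrt{mLt/n}\Big\}\le2e^{-5(1+k)t}.$$

There are at most $e^{(k+2)t}$ choices of score, stratum and monomial of degree $k$. Summing over $k$ shows that, with high probability, the minimum in (2.3) is at most $C\sqrt{mLt/n}$. Linearity in $F$ completes the proof. $\square$

**Proof of Lemma 3.** The absolute coefficients of $(\boldsymbol x^T\boldsymbol h)^k$ sum to at most $R^k$. This gives (i).

For (ii), fix $z$ and put $a=h_1+\boldsymbol x_S^T\boldsymbol h_S$ and $u=\boldsymbol x_{S^c}^T\boldsymbol h_{S^c}$. Split the absolutely convergent series

$$\psi(a+u)=\sum_{k}\sum_{r\le k}a_k\binom kra^{k-r}u^r$$

into three parts.

- The terms with $r=0$ and $k\le d$ form $A$.
- The terms with $1\le r\le d_0$ and $k\le d$ form $G$. They satisfy $\|G\|_*\le\|\boldsymbol h_{S^c}\|_1\sum_k(1+k)k|a_k|R^{k-1}$.
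- The rest form $E$. The sum of those with $r>d_0$ is bounded by (2.4). The sum of those with $r\le d_0$ and $k>d$ is at most $n^{-1/2}$ in absolute value.

Now integrate with respect to $\Pi_J$. $\square$

**Proof of Lemma 4.** Write $W$ for the average in the lemma and $\overline\sigma^2=B^{-1}\sum_I\sigma_I^2$. Let $\mathbb Q$ be the law under which the $\boldsymbol X_i$ are independent, each having the conditional law at the midpoint of its interval of length $\ell$.

The minimizer $\widehat v$ is unique, so permuting the blocks of a stratum permutes $\widehat v$ in the same way. Under $\mathbb Q$, the law of the block data $(\boldsymbol X_i,\widehat v_i)_{i\in I}$ is thus invariant under permutations among neighbours. These permutations leave $\overline\sigma$ and every $\overline w(I)$ unchanged. Hence $(W,\overline\sigma)$ has the same law as $(W_\pi,\overline\sigma)$, where

$$W_\pi=\frac1B\sum_I\{w(I,\pi(I))-\overline w(I)\}$$

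and $\pi$ is an independent uniform permutation of this kind. Given the data, $W_\pi$ has mean zero.

We use the martingale argument of Maurey (1979). In case (a), reveal the values $\pi(I)$ in decreasing order of $\sigma_I$. Two possible values of $\pi(I)$ are coupled by a transposition with a later block, which changes $W_\pi$ by at most $4\sigma_I/B$. In case (b), do the same with $\pi^{-1}$. Azuma's inequality gives

$$\mathbb Q(|W|>x\overline\sigma)\le2e^{-Bx^2/32}.$$

By Assumption D, the true law of each $\boldsymbol X_i$ has a density between $e^{-H\ell^\gamma}$ and $e^{H\ell^\gamma}$ relative to its law under $\mathbb Q$. This density has mean one, so its second moment is at most $1+CH^2\ell^{2\gamma}$. The Cauchy–Schwarz inequality now gives

$$\mathrm P(|W|>x\overline\sigma)\le2\exp(CnH^2\ell^{2\gamma}-Bx^2/64).$$

Since $B\sim n/m$, it suffices to take $x=C\sqrt m(\sqrt{t/n}+H\ell^\gamma)$. $\square$

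**Proof of Lemma 5.** The interval $J$ contains $n_J\sim n|J|\gtrsim t$ auxiliary observations. Apply Bernstein's inequality and a union bound as in Lemma 2. With high probability, for all $J$ and all monomials $F$, the averages of $F(\boldsymbol X_i)$ and of $\phi(Y_i)F(\boldsymbol X_i)$ are within $C(1+\deg F)\sqrt{t/n_J}$ of their means.

We have $\|G^2\|_*\le\|G\|_*^2$. So the average of $G^2(\boldsymbol X_i)-2\phi(Y_i)G(\boldsymbol X_i)$ is within $C\sqrt{t/n_J}$ of its mean, uniformly over $\|G\|_*\le C_\psi$.

Up to a term free of $G$, that mean equals $\int(G-\overline F_J)^2dP_J$, where $P_J=\int\mathrm P(\cdot|z)\Pi_J(dz)\ge e^{-H}\mathrm P_{\boldsymbol X}$. Compare $\widehat F_J$ with the feasible point $\widetilde F_J$, and use (S1.1) and Lemma 3(i). This gives

$$\int(\widehat F_J-\widetilde F_J)^2d\mathrm P_{\boldsymbol X}\le C\big\{|J|^{2\gamma}+n^{-1}+\sqrt{t/(n|J|)}\big\}.$$

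The last term dominates, because $|J|^{4\gamma+1}\le L^{-4\gamma-1}\le Ct/n$. $\square$

**Proof of Lemma 6.** For each $z$, define a random coefficient vector as follows, with fair signs.

- With probability $\beta_k(z)$, for $k\ge2$, it is $\theta_0\boldsymbol e_1\pm R\boldsymbol e_k$.
- With probability $\{1+\beta_1(z)-\sum_{k\ge2}\beta_k(z)\}/2$, it is $(\theta_0\pm R)\boldsymbol e_1$.
- Otherwise it is $\theta_0\boldsymbol e_1$.

Draw this vector afresh for each observation, and set $V=1$ exactly when the natural parameter differs from $\theta_0$. This produces the latent model.

Write the vector as a measurable function $\boldsymbol G(z,\upsilon)$ of a uniform variable $\upsilon$. With independent uniform $\upsilon_1,\dots,\upsilon_{M'}$, put $\boldsymbol g^*(z)=\boldsymbol G(z,\upsilon_{\lceil M'z\rceil\vee1})$. Every realization satisfies Assumption CF and the stated restriction on $\mathcal M$.

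The $Z_i$ lie in distinct intervals of length $1/M'$ with probability at least $1-n^2/M'$. On this event, the mixture over $\boldsymbol g^*$ coincides with the latent model. Finally, $\|g_j^*\|^2$ has mean $R^2\int\beta_j\ge2\rho^2$ and variance at most $R^4/M'$. Condition the mixture on $\|g_j^*\|^2\ge\rho^2$ and let $M'\to\infty$. $\square$
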